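# Optimal Local Error Feedback and the Bit Cost of Filtering over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much quantization noise can be removed from a distributed graph filter by nodes that feed back only their own errors. Zheng et al. optimized one feedback tap per node in five filtering scenarios. In each of the five, we find the optimum over all causal local laws, of any memory and possibly nonlinear. For recursive filters with a fixed symmetric shift, we give a one-register law whose noise gain is below one for every graph, stable pole and error sequence. Its mean-square constant is minimax, whereas the best one-tap gain is unbounded. Finally, for a real first-order filter with white Gaussian inputs, we show that error feedback needs at most 3.28 bits per message more than any communication protocol of the same accuracy. At high rate the gap is below 0.755 bit.

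## I. Introduction

Graph filters process networked data through repeated exchanges between neighbors. Finite impulse response (FIR) filters stop after a fixed number of exchanges. Infinite impulse response (IIR) filters run a recursion that can also track a changing input [2]. In both, messages must be quantized, and later exchanges spread each quantization error through the network.

A node knows the errors it has made and can try to cancel them. Zheng, Liu, Lou, Vlaski and Al-Naffouri [1] proposed quantitative error feedback (QEF), in which each node subtracts a multiple of its latest error, and they derived the best multiple. This leaves open how much other local laws can gain, and whether a different kind of protocol would do much better. In this paper we address both questions.

### A. Related Works

*1) Quantized Graph Filtering and Consensus:* The closest work is [1]; bit allocation is studied in [3]. For noise variance $\sigma^2$ and pole radius $r$, the bound of [4, Prop. 3] is $\sigma^2r^2/(1-r^2)$ per IIR branch. QEF does not improve this in the worst case, and we reduce it to the sharp value $\sigma^2r^2$. Average-preserving consensus is also a form of one-tap feedback [5], and has a topology-independent error bound for pairwise gossip [6]. Differential logarithmic quantization for consensus appears in [7].

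*2) High-Order Error Feedback:* Longer feedback filters, including diagonal ones, are classical in digital filtering [8]–[10]. So is their connection with linear prediction; see [9], [11]. Related triangular least-squares designs and geometric-mean formulas occur in model quantization [12], [13]. Restricted to linear time-invariant laws, our Theorem 2 is this classical theory applied node by node.

*3) Rate Limits of Network Computation:* Rate-distortion bounds are known for distributed averaging [14] and for linear functions on trees [15]. We treat a recursion on an arbitrary undirected graph. Our tools include entropy-coded dithering [16], predictive coding [17], and the rectangle property of communication protocols [18].

### B. Paper Contributions

1. We find the least noise achievable by causal local feedback in all five scenarios of [1] (Theorems 1, 2 and 4). The five theorems of [1] correspond to the first step of one recursion.
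2. We give an explicit minimax law that removes the factor $1/(1-r^2)$, with a guarantee that needs no noise model (Theorem 3). A uniform bound also holds under link failures (Theorem 5).
3. We prove a lower bound for all protocols, and match it by error feedback to within a number of bits that does not depend on the graph or the pole (Theorem 6).

Theorems 3 and 6 are the main results.

### C. Organization and Notation

Section II sets up the model. Sections III and IV treat deterministic and random processes, Section V treats rates, and Section VI concludes. Longer proofs are in the Appendix.

We write $e_i$ for a standard basis vector, $(\cdot)^{\mathrm H}$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. The variable $z$ denotes a unit *delay*. The mean of $f$ over $|z|=1$ is $\langle f\rangle$, and $\mathrm{GM}(f)=\exp\langle\ln f\rangle$. The symbol $\log$ means $\log_2$. Sequences vanish at negative times.

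## II. State-Space Model and Local Error Feedback

Let $S\in\mathbb R^{N\times N}$ be the graph shift and $\rho=\|S\|$. An IIR branch with coefficient $\psi\in\mathbb C\setminus\{0\}$, and its quantized version, are

$$
w_{t+1}=\psi Sw_t+x_t,\qquad \hat w_{t+1}=\psi Sv_t+x_t-u_t. \tag{1}
$$

Here $v_t=\hat w_t+n_t$ is the quantized state and $u_t$ is the feedback. Put $r=|\psi|\rho$. In every scenario of [1], the error $\tilde w_t=\hat w_t-w_t$ obeys

$$
\tilde w_{t+1}=A_t\tilde w_t+B_tn_t-C_tu_t,\qquad \tilde w_0=0, \tag{2}
$$

with the following matrices.

| Process | $A_t$ | $B_t$ | $C_t$ |
|---|---|---|---|
| Deterministic | $\psi S$ | $\psi S$ | $I$ |
| Random graph | $\psi S_t$ | $\psi S_t$ | $I$ |
| Asynchronous | $I-P_t+\psi P_tS$ | $\psi P_tS$ | $P_t$ |

In the second row, $S$ is the adjacency matrix or Laplacian of a loopless undirected graph with positive weights, and $S_t$ keeps each edge independently with probability $p$. In the third, $P_t$ is diagonal with independent Bernoulli($p$) entries, $p>0$. The network states are independent over time.

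For FIR filters, $\psi=1$ and the noise power per node is

$$
\zeta=\tfrac1N\mathbb E\|\tilde y\|^2,\qquad \tilde y=\sum_{t=1}^T\phi_t\tilde w_t,\qquad \phi_t\in\mathbb R .
$$

As in [1], IIR filters are treated branch by branch. We put

$$
\zeta=\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\mathbb E\|\tilde w_t\|^2,
$$

which is the steady-state power whenever that exists. We assume that the Gramian

$$
W=\sum_{k\ge0}\mathbb E[(A_{k-1}\cdots A_0)^{\mathrm H}(A_{k-1}\cdots A_0)]=I+\mathbb E[A_t^{\mathrm H}WA_t] \tag{3}
$$

is finite. This holds when $r<1$ [1, Lemmas 1 and 2].

**Assumption 1 (Quantization noise).** The errors $n_{i,t}$ are independent of each other and of the network, with mean zero and variance $\sigma^2$.

This is the model of [1], with independence across nodes made explicit. Subtractive dither realizes it when the quantizer does not overload [19]. It applies in Sections II–IV unless stated otherwise.

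**Definition 1 (Local law).** Node $i$ observes a fixed function $o_{i,t}$ of the network state at time $t$, which includes $[C_t]_{ii}$. A *local law* lets $u_{i,t}$ be any square-integrable function of $(n_{i,\tau},o_{i,\tau})_{\tau\le t}$.

QEF is the local law $u_t=Dn_t$ with $D$ diagonal and, for FIR filters, dependent on $t$.

The response to one unit error at node $i$ is

$$
\xi_1=B_0e_i-C_0e_id_0,\qquad \xi_{k+1}=A_k\xi_k-C_ke_id_k, \tag{4}
$$

where the tap $d_k$ may depend on $o_{i,0},\dots,o_{i,k}$. Let $J_{i,L}$ be the least value of $\sum_{k\ge1}\mathbb E\|\xi_k\|^2$ when $d_k=0$ for $k\ge L$. An *$L$-tap law* applies the same such rule to every error of node $i$ and adds the results.

**Proposition 1.** For an IIR branch, the best $L$-tap law has $\zeta=\frac{\sigma^2}N\sum_iJ_{i,L}$, and

$$
\inf_{\text{local laws}}\zeta=\frac{\sigma^2}N\sum_i\lim_{L\to\infty}J_{i,L}.
$$

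For an FIR filter, an optimal local law is obtained by minimizing the output response to each $n_{i,\tau}$ separately.

*Proof:* See Appendix A.

## III. Optimal Error Feedback on Deterministic Processes

### A. FIR Graph Filtering

Let $H_t(\lambda)=\sum_{s=t}^T\phi_s\lambda^{s-t}$. Let $\nu_{i,k}$ be the minimum of $\|\chi(S)e_i\|^2$ over monic polynomials $\chi$ of degree $k$.

**Theorem 1 (Least noise for deterministic FIR filtering).** If $\phi_T\ne0$, then

$$
\min_{\text{local laws}}\zeta=\frac{\sigma^2\phi_T^2}{N}\sum_{i=1}^N\sum_{k=1}^T\nu_{i,k}.
$$

If $S$ is symmetric with spectrum in $[0,1]$, this is at most $\frac4{15}\sigma^2\phi_T^2$.

*Proof:* By (4), a unit error at node $i$ and time $\tau$ contributes

$$
\Big(SH_{\tau+1}(S)-\sum_{k=0}^{T-\tau-1}d_kH_{\tau+k+1}(S)\Big)e_i
$$

to $\tilde y$. Each $H_t$ has degree $T-t$ and leading coefficient $\phi_T$. Hence $H_{\tau+1},\dots,H_T$ form a basis of the polynomials of degree below $T-\tau$. As the taps vary, the bracket therefore ranges over $\phi_T\chi(S)$ with $\chi$ monic of degree $T-\tau$. Proposition 1 gives the formula. The monic Chebyshev polynomial of degree $k$ on $[0,1]$ has maximum modulus $2\cdot4^{-k}$, so $\nu_{i,k}\le4\cdot16^{-k}$. ∎

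QEF uses only $d_0$. With all taps, the noise depends on the filter coefficients only through $\phi_T$. These taps can be large when $\phi_T$ is small, so the absence of overload is a real restriction in this theorem.

### B. IIR Graph Filtering

Write $G(z)=(I-z\psi S)^{-1}$ and $f_i=\|Ge_i\|^2$. We use the following classical facts [20].

**Lemma 1 (Szegő; Fejér–Riesz).** Let $f$ be a positive rational function on the unit circle.

1. The infimum of $\langle|F|^2f\rangle$ over polynomials with $F(0)=1$ is $\mathrm{GM}(f)$.
2. There is a rational $F$ with no zeros or poles in $|z|\le1$ such that $F(0)=1$ and $|F|^2f\equiv\mathrm{GM}(f)$. Its coefficients are real if $f(\bar z)=f(z)$.
3. The $T\times T$ Toeplitz matrix with symbol $f$ has determinant at least $\mathrm{GM}(f)^T$.

**Theorem 2 (Least noise for deterministic IIR filtering).**

$$
\min_{\text{local laws}}\zeta=\frac{\sigma^2}N\sum_{i=1}^N\big(\mathrm{GM}(f_i)-1\big).
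$$

*Proof:* With $F(z)=1-\sum_kd_kz^{k+1}$, recursion (4) gives

$$
\sum_{k\ge1}\xi_kz^k=\big(F(z)G(z)-I\big)e_i. \tag{5}
$$

By Parseval's identity, $\sum_k\|\xi_k\|^2=\langle|F|^2f_i\rangle-1$. Proposition 1 and Lemma 1 give the infimum. The taps of the rational $F$ in Lemma 1 attain it. ∎

This optimal filter depends on the whole graph. The next theorem shows that two numbers suffice to obtain the best possible uniform guarantee.

Let $S$ be symmetric, let $r<1$, and let $[\lambda_-,\lambda_+]\subseteq[-\rho,\rho]$ contain the spectrum of $S$. Define

$$
\alpha=\psi\frac{\lambda_++\lambda_-}2,\qquad \beta=\psi\frac{\lambda_+-\lambda_-}2,\qquad \kappa=\frac{|\beta|^2}{1-|\alpha|^2}. \tag{6}
$$

Since $|\alpha|+|\beta|=r$, we have $\sqrt\kappa\le|\beta|/(1-|\alpha|)\le r$.

**Theorem 3 (Minimax feedback with gain below one).** Let each node keep one register and apply

$$
u_t=\alpha n_t+\beta s_t,\qquad s_{t+1}=\alpha s_t+\beta n_t,\qquad s_0=0. \tag{7}
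$$

(a) At every node and time, $\mathbb E|\tilde w_{i,t}|^2\le\kappa\sigma^2\le r^2\sigma^2$.

(b) Without Assumption 1, for every error sequence and every $T$,

$$
\sum_{t=1}^T\|\tilde w_t\|^2\le\frac{|\beta|^2}{(1-|\alpha|)^2}\sum_{t=0}^{T-1}\|n_t\|^2\le r^2\sum_{t=0}^{T-1}\|n_t\|^2.
$$

(c) Fix $\psi$ and the interval. Over symmetric matrices $S$ of any size with spectrum in that interval,

$$
\sup_S\ \min_{\text{local laws}}\zeta=\kappa\sigma^2.
$$

*Proof:* See Appendix B.

Placing noise-shaping zeros on filter poles is a classical device. Law (7) places zeros only at the two ends of the pole interval, and this controls all the poles between them. For the interval $[-\rho,\rho]$ it reduces to

$$
u_t=(\psi\rho)^2n_{t-1}. \tag{8}
$$

**Remark 1 (Comparison with QEF).** Let $S$ be the adjacency matrix of a bipartite graph. The QEF coefficients are $\psi[WS]_{ii}/[W]_{ii}$ [1, Thm. 2]. They all vanish, because $WS$ is a series in odd powers of $S$. Thus

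$$
\zeta_{\rm QEF}=\frac{\sigma^2}N\sum_j\frac{|\psi\lambda_j|^2}{1-|\psi\lambda_j|^2}\longrightarrow\infty\quad\text{as }r\to1,
$$

while (8) stays below $\sigma^2$. On a single edge the two values are $\sigma^2r^2/(1-r^2)$ and $\sigma^2r^2$, which differ by 17 dB at $r=0.99$.

For semidefinite shifts such as Laplacians, one tap $D=\psi\rho I$ already guarantees $r^2\sigma^2$. Law (7) improves this guarantee to $r^2\sigma^2/(4-r^2)<\sigma^2/3$.

**Remark 2 (Symmetry cannot be dropped).** On the directed $N$-cycle, $f_i=|1-(\psi z)^N|^{-2}\sum_{k=0}^{N-1}r^{2k}$. By Theorem 2 the least noise is $\sigma^2\sum_{k=1}^{N-1}r^{2k}$, which has no uniform bound.

Part (b) also covers non-uniform quantizers, whose use with error feedback is left open in [1].

**Corollary 1 (Relative-error quantizers).** Let $x_t\equiv x$ and $w_0=0$. Suppose that $v_t=v_{t-1}+\mathcal Q[\hat w_t-v_{t-1}]$, where $\mathcal Q$ is any quantizer with $\|\mathcal Q[a]-a\|\le\frac r4\|a\|$. Then (8) gives

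$$
\|\tilde w_t\|\le\sqrt t\,r^t\|x\|.
$$

*Proof:* See Appendix C.

The same order of decay is obtained in mean square in [4, Thm. 1], using dither and a shrinking step size. Here the quantizer is fixed and the bound is deterministic.

## IV. Optimal Error Feedback on Random Processes

### A. Exact Optimum for Random Graphs and Asynchronous Updates

Fix a node $i$ and write $b=B_te_i$ and $c=C_te_i$. In this section and Appendix D, a bar denotes conditional expectation given $o_{i,t}$. For matrices $V\succeq Y\succeq0$, define the random matrix

$$
Z(V,Y)=Y+\frac{Xcc^{\mathrm H}X}{c^{\mathrm H}Xc},\qquad X=V-Y,
$$

where a fraction with zero denominator is read as zero.

**Theorem 4 (Least noise on random processes).**

(a) For an IIR branch, set $Y_0=0$ and $Y_L=\mathbb E[\bar A_t^{\mathrm H}Z(W,Y_{L-1})\bar A_t]$. Then

$$
J_{i,L}=\underbrace{\mathbb E[b^{\mathrm H}Wb]}_{\text{without feedback}}-\underbrace{\mathbb E[\bar b^{\mathrm H}Z(W,Y_{L-1})\bar b]}_{\text{reduction}}. \tag{9}
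$$

Proposition 1 then gives the optimum over all local laws.

(b) For an FIR filter, use instead

$$
A_t=\begin{bmatrix}S_t&0\\ \phi_tI&I\end{bmatrix},\quad b=\begin{bmatrix}S_te_i\\0\end{bmatrix},\quad c=\begin{bmatrix}e_i\\0\end{bmatrix},\quad V_T=\begin{bmatrix}\phi_T^2I&\phi_TI\\ \phi_TI&I\end{bmatrix}.
$$

Starting from $Y_T=0$, put $Z_t=Z(V_{t+1},Y_{t+1})$, $V_t=\mathbb E[A_t^{\mathrm H}V_{t+1}A_t]$ and $Y_t=\mathbb E[\bar A_t^{\mathrm H}Z_t\bar A_t]$. Then

$$
\min_{\text{local laws}}\zeta=\frac{\sigma^2}N\sum_{i=1}^N\sum_{t=0}^{T-1}\mathbb E\big[b^{\mathrm H}V_{t+1}b-\bar b^{\mathrm H}Z_t\bar b\big].
$$

*Proof:* See Appendix D, which also gives the taps.

When $o_{i,t}=[C_t]_{ii}$, the case $L=1$ of (9) gives Theorems 2, 4 and 5 of [1]. Replacing every $Y_t$ by zero in (b) gives Theorems 1 and 3 of [1]. Theorem 4 also covers nodes that detect which of their links have failed.

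### B. A Uniform Bound over Random Graphs

**Theorem 5 (Bounded noise under link failures).** For an IIR branch over a random graph with $r<1$, the law $u_t=(p\psi\rho)^2n_{t-1}$ gives

$$
\zeta\le\sigma^2pr^2\,\frac{1-p^3r^2}{1-pr^2}\le3pr^2\sigma^2.
$$

*Proof:* See Appendix E.

By comparison, for the adjacency matrix of one edge, QEF gives $\sigma^2pr^2/(1-pr^2)$. This is unbounded as $p,r\to1$.

**Remark 3 (No uniform bound under asynchrony).** Take the same single edge with $\psi=r$ and $p<1$, and let each node observe only its own clock. Since $Z\preceq W$, (9) gives

$$
J_{1,L}\ge\mathbb E[(b-\bar b)^{\mathrm H}W(b-\bar b)]=p(1-p)r^2[W]_{22}.
$$

By Jensen's inequality, $W\succeq\sum_k(\mathbb EA_t)^{2k}$. The matrix $\mathbb EA_t$ has eigenvector $(1,1)^\top$ with eigenvalue $1-p(1-r)$, so $[W]_{22}\ge1/(4p(1-r))$. Hence every local law has $\zeta\ge\sigma^2(1-p)r^2/(4(1-r))$.

## V. Rate Optimality among All Protocols

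We now drop the restriction to error feedback. Let $A=\psi S$ be real and symmetric, with $r<1$ and no isolated node. In (1), let $w_0=0$ and let the inputs $x_{i,t}$ be independent standard Gaussians. Node $i$ holds $X_i=(x_{i,0},\dots,x_{i,T-1})$ and must output estimates $y_{i,t}$ of $w_{i,t}$. The distortion is

$$
\mathcal D=\frac1T\sum_{t=1}^T\mathbb E\|y_t-w_t\|^2.
$$

**Definition 2 (Protocol).** The nodes share randomness $U$, independent of the inputs, and broadcast discrete messages for any finite number of rounds. Each message and output of node $i$ is a function of $X_i$, $U$ and all earlier messages in the network. If $M_i$ is the list of its messages, its *rate* is the entropy $H(M_i\mid U)/T$.

This definition allows vector quantization, unlimited delay, and reception by non-neighbors. Define

$$
g_i=\sum_{j\ne i}|G_{ji}|^2,\qquad \gamma_i=\mathrm{GM}(g_i),\qquad a_i^2=\sum_{j\ne i}A_{ji}^2,
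$$

and let $\kappa<1$ be as in (6).

**Lemma 2 (Influence of a node).** We have $a_i^2\le\gamma_i\le(1+\kappa)a_i^2$, and $g_i\ge a_i^2/16$ on the unit circle.

*Proof:* See Appendix F.

**Theorem 6 (Constant-gap optimality of error feedback).** Let $R_1,\dots,R_N\ge0$ and $R_{\min}=\min_iR_i$.

(a) Every protocol with rates at most $R_i$ satisfies

$$
\mathcal D\ge\sum_i\gamma_i4^{-R_i}-\frac{N}{T(1-r^2)^2}.
$$

(b) Recursion (1), with dithered scalar quantizers, linear local feedback and a local correction of the output, achieves $\mathcal D\le\sum_i\gamma_i4^{-R_i}$ for every $T$. It adds no delay and sends one message per node per step, to neighbors only. The rate of node $i$ is at most

$$
R_i+\tfrac12\log\frac{\pi e}6+\tfrac12\log(1+\kappa)+\tfrac12\log\big(1+32\cdot4^{-R_{\min}}\big). \tag{10}
$$

*Proof:* See Appendix G.

The two distortion bounds agree as $T\to\infty$. The excess rate in (10) is always below 3.28 bits, and below 0.84 bit when $R_{\min}\ge4$. Its high-rate limit is below 0.755 bit, and below 0.47 bit for semidefinite shifts. Rates here are entropies; coding each message separately with a prefix code adds at most one bit per message.

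By Lemma 2, $\gamma_i$ is within a factor of two of the squared edge weights $a_i^2$ at node $i$. The long-run bit cost of a given accuracy therefore stays bounded as $r\to1$, although the variance of $w_t$ diverges.

## VI. Conclusion

We determined the least noise attainable by local error feedback in the five scenarios of [1]. For a fixed symmetric shift, one register per node keeps the gain below one with a sharp mean-square constant. For a real first-order filter with white Gaussian inputs, error feedback is within a constant number of bits of every protocol. We have not closed the gap in (10), or treated feedback and coding shared across parallel branches.

## Appendix: Mathematical Proofs

### A. Proof of Proposition 1

Let $\mathcal F$ be generated by all network states. For a local law, define

$$
\xi^{i,\tau}_k=\sigma^{-2}\mathbb E[\tilde w_{\tau+k}n_{i,\tau}^*\mid\mathcal F],\qquad d^{i,\tau}_k=\sigma^{-2}\mathbb E[u_{i,\tau+k}n_{i,\tau}^*\mid\mathcal F].
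$$

Given $\mathcal F$, the error $n_{i,\tau}$ is independent of $\tilde w_\tau$, of all other errors, and of $u_{j,t}$ for $j\ne i$. Multiplying (2) by $n_{i,\tau}^*$ and taking conditional expectations therefore gives (4), shifted by $\tau$.

The tap $d_k^{i,\tau}$ depends only on $o_{i,0},\dots,o_{i,\tau+k}$. It is admissible in (4) once we condition on the network states before $\tau$, which are independent of the later ones.

The variables $n_{i,\tau}/\sigma$ are conditionally orthonormal, so Bessel's inequality gives

$$
\mathbb E\|\tilde w_t\|^2\ge\sigma^2\sum_i\sum_{\tau<t}\mathbb E\|\xi^{i,\tau}_{t-\tau}\|^2,\qquad
\mathbb E\|\tilde y\|^2\ge\sigma^2\sum_{i,\tau}\mathbb E\Big\|\sum_{k=1}^{T-\tau}\phi_{\tau+k}\xi_k^{i,\tau}\Big\|^2. \tag{11}
$$

Both are equalities for the linear law $u_{i,t}=\sum_{\tau\le t}d^{i,\tau}_{t-\tau}n_{i,\tau}$, whose taps can be chosen separately for each $(i,\tau)$. This proves the FIR and $L$-tap claims.

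It remains to prove the IIR lower bound. The sequence $J_{i,L}$ is nonincreasing; call its limit $J_i$. For any admissible response, put $E_k=\sum_{l=1}^k\mathbb E\|\xi_l\|^2$. Some $L\le k$ has $\mathbb E\|\xi_L\|^2\le E_k/k$. Setting $d_l=0$ for $l\ge L$ gives

$$
J_i\le J_{i,L}\le E_{L-1}+\mathbb E[\xi_L^{\mathrm H}W\xi_L]\le E_k\big(1+\|W\|/k\big).
$$

By (11),

$$
\sum_{t=1}^T\mathbb E\|\tilde w_t\|^2\ge\sigma^2\sum_i\sum_{k=1}^T\frac{J_i}{1+\|W\|/k}.
$$

Divide by $NT$ and let $T\to\infty$. ∎

### B. Proof of Theorem 3

Put $\eta=\beta z/(1-\alpha z)$. On the unit circle, $|\eta|\le|\beta|/(1-|\alpha|)<1$ and $\langle|\eta|^2\rangle=\kappa$. Law (7) corresponds in (5) to

$$
F_\star(z)=1-\alpha z-\frac{\beta^2z^2}{1-\alpha z}=(1-\alpha z)(1-\eta^2).
$$

Each eigenvalue of $\psi S$ has the form $\alpha+\theta\beta$ with $\theta\in[-1,1]$, and

$$
1-z(\alpha+\theta\beta)=(1-\alpha z)(1-\theta\eta).
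$$

The corresponding eigenvalue of the error transfer matrix $F_\star G-I$ is

$$
\frac{1-\eta^2}{1-\theta\eta}-1=\eta\,\frac{\theta-\eta}{1-\theta\eta}.
$$

The last fraction has modulus at most one, because

$$
|1-\theta\eta|^2-|\theta-\eta|^2=(1-\theta^2)(1-|\eta|^2)\ge0.
$$

Since $S$ has an orthonormal eigenbasis,

$$
\|F_\star(z)G(z)-I\|\le|\eta(z)|\qquad(|z|=1). \tag{12}
$$

*Part (a).* The variance of $\tilde w_{i,t}$ is $\sigma^2$ times a partial sum of the impulse-response energy of row $i$. By (12), that energy is at most $\kappa$.

*Part (b).* Set $n_t=0$ for $t\ge T$, which does not change $\tilde w_1,\dots,\tilde w_T$. Then apply Parseval's identity and (12).

For later use, $F_\star G-I$ vanishes at $z=0$, so every vector $a$ satisfies

$$
\langle|F_\star|^2\|Ga\|^2\rangle=\|a\|^2+\langle\|(F_\star G-I)a\|^2\rangle\le(1+\kappa)\|a\|^2. \tag{13}
$$

*Part (c).* The upper bound is (a). Rotating $z$ does not change $\mathrm{GM}(f_i)$, so we may assume $\psi>0$.

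By the Schur–Horn theorem [21], any vector majorized by a list of real eigenvalues is the diagonal of a real symmetric matrix with those eigenvalues. So for each rational $\varepsilon\in(-1,1)$ there is an orthogonal projector $P$ with constant diagonal $(1+\varepsilon)/2$. Take $S=\lambda_+P+\lambda_-(I-P)$. At every node,

$$
f_i=\frac{|1-\alpha z|^2+\beta^2+2\varepsilon\beta(\Re z-\alpha)}{|1-(\alpha+\beta)z|^2\,|1-(\alpha-\beta)z|^2}.
$$

At $\varepsilon_0=-\alpha\beta/(1-\alpha^2)\in(-1,1)$, the numerator equals $(1+\kappa)|1-\alpha z|^2$. Also $\mathrm{GM}(|1-az|^2)=1$ whenever $|a|<1$. Hence $\mathrm{GM}(f_i)\to1+\kappa$ as rational $\varepsilon\to\varepsilon_0$, and Theorem 2 gives the claim. ∎

### C. Proof of Corollary 1

For a sequence $a$, write $|a|_T^2=\sum_{t=0}^Tr^{-2t}\|a_t\|^2$. The sequences $r^{-t}\tilde w_t$ and $r^{-t}n_t$ satisfy (2) and (8) with $\psi$ replaced by $\psi/r$, that is, with pole radius one. For fixed $T$, the outer inequality in Theorem 3(b) extends to this case by continuity in $\psi$. Thus $|\tilde w|_T\le|n|_T$.

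The quantizer input is zero at $t=0$. For $t\ge1$ it is

$$
\hat w_t-v_{t-1}=(\psi S)^{t-1}x+\tilde w_t-\tilde w_{t-1}-n_{t-1}.
$$

Therefore

$$
|n|_T\le\frac r4\Big(\frac{\sqrt T\|x\|}r+\Big(1+\frac2r\Big)|n|_T\Big)\le\frac{\sqrt T\|x\|}4+\frac34|n|_T.
$$

It follows that $r^{-T}\|\tilde w_T\|\le|n|_T\le\sqrt T\|x\|$. ∎

### D. Proof of Theorem 4

Consider one step $\xi'=A_t\xi-cd$ of (4). Let $\mu$ be the conditional mean of $\xi$ given node $i$'s observations before time $t$. Let $\mu'$ be that of $\xi'$ given its observations through time $t$.

The network state at time $t$ is independent of the past. Hence $\mu'=m-cd$ with $m=\bar A_t\mu$. The residual $\xi'-\mu'=A_t\xi-m$ has conditional mean zero. With $X=V-Y$, this gives

$$
\mathbb E[\xi'^{\mathrm H}V\xi'-\mu'^{\mathrm H}Y\mu']=\mathbb E\big[\xi^{\mathrm H}A_t^{\mathrm H}VA_t\xi-m^{\mathrm H}Vm+(m-cd)^{\mathrm H}X(m-cd)\big].
$$

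The node knows $m$ and $c$, so the minimizing tap is

$$
d=\frac{c^{\mathrm H}Xm}{c^{\mathrm H}Xc}.
$$

The minimum value is

$$
\mathbb E\Big[\xi^{\mathrm H}\,\mathbb E[A_t^{\mathrm H}VA_t]\,\xi-\mu^{\mathrm H}\,\mathbb E[\bar A_t^{\mathrm H}Z(V,Y)\bar A_t]\,\mu\Big]. \tag{14}
$$

By Cauchy–Schwarz, $0\preceq Z(V,Y)\preceq V$. Conditional Jensen then gives $\mathbb E[\bar A_t^{\mathrm H}Z\bar A_t]\preceq\mathbb E[A_t^{\mathrm H}VA_t]$, so the step can be iterated backward.

For the first tap, the same calculation applies with $b$ in place of $A_t\xi$ and with $m=\bar b$. Its minimum is $\mathbb E[b^{\mathrm H}Vb-\bar b^{\mathrm H}Z(V,Y)\bar b]$.

For (a), the cost is $\sum_{k<L}\mathbb E\|\xi_k\|^2+\mathbb E[\xi_L^{\mathrm H}W\xi_L]$. Start from $(V,Y)=(W,0)$ and eliminate $d_{L-1},\dots,d_1$ using (14). By (3), adding the running cost restores $V=W$ at each step, while $Y$ runs through $Y_1,\dots,Y_{L-1}$. Eliminating $d_0$ gives (9).

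For (b), the displayed matrices govern the state $(\tilde w_t,\sum_{s<t}\phi_s\tilde w_s)$, and $V_T$ represents $\|\tilde y\|^2$. Apply (14) backward from $T$ and use Proposition 1. ∎

### E. Proof of Theorem 5

Write $S=\sum_eS_e$ as a sum over edges. We first show that $\sum_eS_e^2\preceq\rho^2I$. For an adjacency matrix, this sum is the diagonal part of $S^2$. For a Laplacian, $0\preceq S_e\preceq S$ gives $S_e^2\preceq\rho S_e$, and we sum over $e$.

Put $q=pr^2$ and $d=(p\psi\rho)^2$, so that $|d|=pq$. Independence of the edges gives $\mathbb ES_t^2=p^2S^2+p(1-p)\sum_eS_e^2$. Hence

$$
|\psi|^2\mathbb ES_t^2\preceq p^2|\psi|^2S^2+(q-|d|)I\preceq qI.
$$

By (3), $\operatorname{tr}W-N=|\psi|^2\operatorname{tr}(W\,\mathbb ES_t^2)$. Therefore

$$
\operatorname{tr}W\le\frac N{1-q},\qquad p^2|\psi|^2\operatorname{tr}(WS^2)\ge(1-q+|d|)\operatorname{tr}W-N. \tag{15}
$$

Collect the responses (4) of all nodes as columns. They equal $A_0$ after one step and $\Xi=A_1A_0-dI$ after two, and then evolve without feedback. Using (3) twice and then the second bound in (15),

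$$
\begin{aligned}
N\zeta/\sigma^2&=\mathbb E\operatorname{tr}(A_0^{\mathrm H}A_0)+\mathbb E\operatorname{tr}(\Xi^{\mathrm H}W\Xi)\\
&=(1+|d|^2)\operatorname{tr}W-N-2|d|p^2|\psi|^2\operatorname{tr}(WS^2)\\
&\le\big[(1-|d|)^2+2|d|(q-|d|)\big]\operatorname{tr}W+(2|d|-1)N.
\end{aligned}
$$

The bracket is nonnegative, so the first bound in (15) gives $\zeta/\sigma^2\le(q-|d|^2)/(1-q)$. This is the first claim. The second follows from

$$
(1+p+p^2)(1-pr^2)-(1-p^3r^2)=(p+p^2)(1-r^2)\ge0.\qquad∎
$$

### F. Proof of Lemma 2

Let $A'$ be $A$ with row and column $i$ removed, and put $G'=(I-zA')^{-1}$. Let $a$ be column $i$ of $A$ without its diagonal entry, so $\|a\|=a_i$. The rows $j\ne i$ of $(I-zA)Ge_i=e_i$ give $(G_{ji})_{j\ne i}=zG_{ii}G'a$. Thus, on the circle,

$$
g_i=|G_{ii}|^2\,\|G'a\|^2.
$$

Both $G_{ii}$ and $a^\top G'a/a_i^2$ are convex combinations of functions $1/(1-z\lambda)$ with $|\lambda|<1$. They have real part above $1/2$ on the closed disc and equal $1$ at $z=0$. By the mean value property of their logarithms, their moduli have geometric mean one.

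Since $\|G'a\|\ge|a^\top G'a|/a_i$, we obtain $g_i\ge a_i^2/16$ and $\gamma_i=\mathrm{GM}(\|G'a\|^2)\ge a_i^2$.

By interlacing, the spectrum of $A'$ lies in $\psi[\lambda_-,\lambda_+]$, so (13) also holds for $G'$. As $\mathrm{GM}(|F_\star|^2)=1$, the AM–GM inequality gives

$$
\gamma_i\le\langle|F_\star|^2\|G'a\|^2\rangle\le(1+\kappa)a_i^2.\qquad∎
$$

### G. Proof of Theorem 6

*Part (a).* Let $\Pi$ be the full transcript. For fixed $U$, the event that $\Pi$ takes a given value is an intersection of $N$ events, the $i$th depending only on $X_i$. Hence $X_1,\dots,X_N$ are independent given $(U,\Pi)$. Put $K_i=\mathbb E\operatorname{Cov}(X_i\mid U,\Pi)$.

The transcript is determined by $U$, $M_i$ and the other inputs $X_{-i}$. Since $X_i$ is independent of $(U,X_{-i})$,

$$
I(X_i;\Pi\mid U)\le I(X_i;\Pi\mid U,X_{-i})\le H(M_i\mid U,X_{-i})\le TR_i.
$$

The Gaussian maximum-entropy bound now gives

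$$
\tfrac T2\log(2\pi e)-TR_i\le h(X_i\mid U,\Pi)\le\tfrac12\log\det(2\pi eK_i).
$$

Thus $(\det K_i)^{1/T}\ge4^{-R_i}$.

Extend the recursion by $x_t=0$ for $t\ge T$, and set $y_t=0$ for $t>T$. Since $\mathbb E\|w_T\|^2\le N/(1-r^2)$, this adds at most $N/(1-r^2)^2$ to the total squared error.

The whole target sequence of node $j$ is then $\sum_i\mathsf G_{ji}X_i$, where $\mathsf G_{ji}:\mathbb R^T\to\ell^2$ is convolution with $zG_{ji}$. Its estimate is a function of $(U,\Pi,X_j)$. By conditional independence, its mean squared error is at least

$$
\sum_{i\ne j}\operatorname{tr}(\mathsf G_{ji}^\top\mathsf G_{ji}K_i).
$$

The matrix $\Gamma_i=\sum_{j\ne i}\mathsf G_{ji}^\top\mathsf G_{ji}$ is Toeplitz with symbol $g_i$. Summing over $j$, and using AM–GM and Lemma 1,

$$
T\mathcal D+\frac N{(1-r^2)^2}\ge\sum_i\operatorname{tr}(\Gamma_iK_i)\ge T\sum_i(\det\Gamma_i\det K_i)^{1/T}\ge T\sum_i\gamma_i4^{-R_i}.
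$$

*Part (b): the scheme.* Put $\sigma_i^2=4^{-R_i}$ and $\Delta_i=\sqrt{12}\,\sigma_i$. Let $U$ consist of independent dithers $\delta_{i,t}$, uniform on $[-\Delta_i/2,\Delta_i/2)$. For $0\le t<T$, node $i$ sends the integer $M_{i,t}$ nearest to $(\hat w_{i,t}+\delta_{i,t})/\Delta_i$. It and its neighbors form

$$
v_{i,t}=\Delta_iM_{i,t}-\delta_{i,t}.
$$

Given all inputs and earlier dithers, the errors at time $t$ are independent and uniform, with mean zero and variances $\sigma_i^2$. So all errors are independent of each other and of the inputs.

By Lemma 1, choose real rational $F_i$ with $F_i(0)=1$ and $|F_i|^2g_i\equiv\gamma_i$. By Lemma 2, $|F_i|^2\le32$ on the circle. Use the causal feedback defined by $zu_i=(1-F_i)n_i$. Then (1) gives

$$
v=G\big(zx+\operatorname{diag}(F_j)\,n\big)=w+G\operatorname{diag}(F_j)\,n. \tag{16}
$$

*Distortion.* Node $i$ outputs

$$
y_i=\hat w_i-(G_{ii}F_i-1)n_i,
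$$

which uses only its own state and earlier errors. By (16), $y_i-w_i=\sum_{j\ne i}G_{ij}F_jn_j$. Hence, at every time,

$$
\mathbb E\|y_t-w_t\|^2\le\sum_j\sigma_j^2\langle|F_j|^2g_j\rangle=\sum_j\gamma_j4^{-R_j}.
$$

*Rate.* We reuse the filter $F_\star$ of Appendix B as a predictor. Since $F_\star(0)=1$, we can write $(F_\star v_i)_t=v_{i,t}-v^\circ_{i,t}$, where $v_{i,t}^\circ$ depends only on earlier values of $v_i$. By (16), the symmetry $G^\top=G$, and (13),

$$
\begin{aligned}
\mathbb E(v_{i,t}-v_{i,t}^\circ)^2&\le\Big\langle|F_\star|^2\sum_j|G_{ij}|^2\big(1+\sigma_j^2|F_j|^2\big)\Big\rangle\\
&\le(1+\kappa)\big(1+32\cdot4^{-R_{\min}}\big)=:\Lambda.
\end{aligned}
$$

The map $(M,\delta)\mapsto\Delta_iM-\delta$ is a length-preserving bijection onto $\mathbb R$, and $\delta_{i,t}$ is independent of $v_{i,t}^\circ$. As in [16], it follows that

$$
H(M_{i,t}\mid\delta_{i,t},v_{i,t}^\circ)=h(v_{i,t}\mid v_{i,t}^\circ)-\log\Delta_i\le\tfrac12\log\frac{2\pi e\Lambda}{12\sigma_i^2}.
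$$

The right side equals (10). The pair $(\delta_{i,t},v^\circ_{i,t})$ is a function of $U$ and node $i$'s earlier messages, so the chain rule bounds $H(M_i\mid U)/T$ by the same quantity. ∎
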